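\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{Admissible Cycles in Hopfield-type Networks: A Proof of the Fourier Criterion from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network that stores a rhythm has to send each pattern of the rhythm to the next. A cycle of binary patterns is called admissible if a real connectivity matrix does this exactly. Zhang, Dangelmayr and Oprea proved that this happens precisely when the rank of the cycle matrix equals the number of nonzero columns of its discrete Fourier transform. In this paper a simpler proof is given. We impose the transition conditions only on a basis chosen among the Fourier columns, and compute the error in any other column. The error has the coordinates of that column, multiplied by nonzero numbers, and both directions of the theorem follow at once. The proof needs no theorem on eigenvectors or invariant subspaces, no induction, and no formula for the connectivity matrix. The same computation decides when several cycles can be stored in one network.
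\end{abstract}

\end{frontmatter}

\section{Introduction}

Hopfield-type networks are standard models of associative memory \citep{Hopfield82,Hopfield84}. In their original form they hold each memory as a fixed point. Rhythmic activity, such as the output of a central pattern generator, calls instead for a network that runs through a list of patterns periodically. It is therefore natural to ask which periodic lists are compatible with some choice of the synaptic weights.

The storage of sequences with the pseudoinverse learning rule was studied by \citet{Personnaz} and \citet{Guyon} in discrete time, and by \citet{Gencic} in continuous time. In both settings the transitions are encoded in a linear equation for the connectivity matrix. \citet{ZDO} called a cycle admissible if this equation is solvable. Their main result, Theorem~1 of that paper, characterizes the admissible cycles by counting the nonzero columns of a discrete Fourier transform. It appears again in their study of retrieval \citep{ZDO2} and in the dissertation of \citet{Zhang}. Their proof has two parts. Necessity is deduced from the linear independence of eigenvectors with distinct eigenvalues. For sufficiency, a solution is assembled from a permutation matrix and the inverse of a Gram matrix, and is checked by block multiplication.

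Related questions have been treated in several fields. \citet{Chossat} studied the admissibility of simple consecutive cycles by describing the shift-invariant subspaces through the divisors of $x^p-1$. Over finite fields such subspaces are the cyclic codes \citep[e.g.,][]{Radkova}. In the theory of dynamic mode decomposition, \citet{Tu} expressed the exactness of the pseudoinverse solution as an inclusion of null spaces. \citet{Pan} used Vandermonde matrices to find the number of delays needed by a linear model of a scalar periodic signal, and gave a rank test for vector signals.

Our objective is to prove the criterion in full with less than these approaches require. The idea is to solve first a part of the transition conditions that is solvable for \emph{every} cycle, and then to compute by how much the remaining conditions fail. The computation takes one line. We borrow it from the textbook proof of the independence of eigenvectors \citep[e.g.,][Chapter~5]{Axler}, where it serves to reach a contradiction. The passage to Fourier columns and the selection of independent ones are already in \citet{ZDO}. Our contribution is the observation that, used as a formula for the error, this one line replaces both parts of their proof.

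Section 2 recalls the learning rule and fixes the notation. The criterion is proved in Section 3, where the proof is also compared with the earlier arguments. Section 4 applies it to loops and extends it to several cycles, and Section 5 contains concluding comments.

\section{Pseudoinverse Learning Rule and Fourier Transform}

\subsection{Transition Conditions}

A \emph{cycle} of length $p$ in a network of $N$ neurons is an $N\times p$ matrix $\Sigma=(\xi^{(1)},\dots,\xi^{(p)})$ with entries $\pm1$, abbreviated as $+$ and $-$. Let $\mathbf{P}$ be the $p\times p$ permutation matrix that acts on row vectors by
$$
(x_1,x_2,\dots,x_p)\mathbf{P}=(x_2,\dots,x_p,x_1).
$$
A matrix $\mathbf{J}$ performs the transitions $\xi^{(1)}\to\cdots\to\xi^{(p)}\to\xi^{(1)}$ when
\begin{equation}\label{eq:transition}
\mathbf{J}\Sigma=\Sigma\mathbf{P}.
\end{equation}
The learning rule of \citet{Personnaz} selects the matrix $\Sigma\mathbf{P}\Sigma^+$, with $\Sigma^+$ the Moore--Penrose pseudoinverse. It succeeds whenever (\ref{eq:transition}) has any solution $\mathbf{J}$, because then $\Sigma\mathbf{P}\Sigma^+\Sigma=\mathbf{J}\Sigma\Sigma^+\Sigma=\mathbf{J}\Sigma=\Sigma\mathbf{P}$. Thus only solvability is at issue, and the pseudoinverse will not be needed again.

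\subsection{Fourier Columns}

Let $\rho=e^{2\pi\mathbf{i}/p}$, and for $0\le k<p$ put
$$
v^{(k)}=(1,\rho^k,\dots,\rho^{(p-1)k})^T,\qquad \lambda_k=\rho^{-k}.
$$
The $\lambda_k$ are distinct. Since $\mathbf{P}$ moves the entries of a column cyclically down by one place, $\mathbf{P}v^{(k)}=\lambda_kv^{(k)}$. The Fourier matrix $V=(v^{(0)},\dots,v^{(p-1)})$ is invertible, as $V^*V=pI$ by the geometric sum formula. The \emph{discrete Fourier transform} of $\Sigma$ is $\hat{\Sigma}=\Sigma V$. It has the same rank as $\Sigma$, and we denote its columns by $a_k=\Sigma v^{(k)}$.

\section{Admissible Cycles}

\begin{defn}
A cycle $\Sigma$ is \emph{admissible} if (\ref{eq:transition}) has a real $N\times N$ solution $\mathbf{J}$.
\end{defn}

\begin{thm}[\citealp{ZDO}]\label{thm:main}
A cycle $\Sigma$ of rank $r$ is admissible if and only if exactly $r$ columns of $\hat{\Sigma}$ are nonzero.
\end{thm}

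\begin{proof}
We may allow complex $\mathbf{J}$, since the real part of a solution of (\ref{eq:transition}) is a solution. Multiplied by $V$, equation (\ref{eq:transition}) becomes the equivalent system
\begin{equation}\label{eq:columns}
\mathbf{J}a_k=\lambda_ka_k,\qquad 0\le k<p.
\end{equation}
Choose $r$ columns $a_j$, $j\in B$, that form a basis of the column space of $\hat{\Sigma}$. The equations with index in $B$ can always be solved, because a linear map can be prescribed freely on independent vectors. For any solution $\mathbf{J}$ of these $r$ equations, and any other column $a_k=\sum_{j\in B}c_ja_j$, $k\notin B$, we have
\begin{equation}\label{eq:error}
\mathbf{J}a_k-\lambda_ka_k=\sum_{j\in B}(\lambda_j-\lambda_k)\,c_ja_j.
\end{equation}
As $\lambda_j\ne\lambda_k$, this is zero if and only if every $c_j$ is zero, that is, if and only if $a_k=0$. Hence (\ref{eq:columns}) is solvable if and only if the $r$ chosen columns are the only nonzero ones.
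\end{proof}

\begin{rem}
We compare this proof with the two shortest alternatives known to us.

\noindent (a) The proof of \citet{ZDO} can be shortened by replacing its explicit matrix with linear extension from a basis. There remain two separate implications, of which the harder is delegated to the theorem on the independence of eigenvectors. Written out, that theorem adds an induction or a minimal counterexample. In the proof above $\mathbf{J}$ is constrained only on the basis, so it exists whether or not $\Sigma$ is admissible, and (\ref{eq:error}) holds for every cycle. This is why one computation gives an equivalence, and why no auxiliary theorem is needed.

\noindent (b) One can instead show that admissibility is equivalent to the $\mathbf{P}$-invariance of the row space \citep[Proposition~1]{ZDO} or of the null space \citep[Theorem~2]{Tu}. One then proves that every $\mathbf{P}$-invariant subspace of $\mathbb{C}^p$ is spanned by Fourier vectors, and counts dimensions. The middle step carries the content of the theorem, and is usually proved by induction, interpolation or averaging over the cyclic group. The proof above needs neither the reformulation nor the classification.
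\end{rem}

\begin{rem}
The proof does not use that the entries of $\Sigma$ are $\pm1$, so the theorem holds for every real matrix, with repeated rows or columns allowed. The passage from complex to real solutions in its first sentence is standard \citep[see also][Lemma~2]{Pan}.
\end{rem}

\begin{ex}\label{ex:ring}
The following cycle is taken from Section 2.1 of \citet{ZDO}:
$$
\Sigma=\begin{pmatrix}
+&+&+&-&-&-\\
+&+&-&-&-&+\\
+&-&-&-&+&+
\end{pmatrix}.
$$
Its Fourier columns are
$$
a_k=\bigl(1-(-1)^k\bigr)(1+\rho^k+\rho^{2k})\,(1,\lambda_k,\lambda_k^2)^T,
$$
and they are nonzero exactly for $k=1,3,5$. The first three patterns are independent, so $r=3$ and $\Sigma$ is admissible. If the third neuron is deleted, the same three columns stay nonzero while the rank drops to $2$. We can then take $B=\{1,5\}$, and by (\ref{eq:error}) every $\mathbf{J}$ that satisfies (\ref{eq:columns}) for $k=1,5$ violates it for $k=3$.
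\end{ex}

\section{Loops and Multiple Cycles}

\subsection{Loops}

\citet{ZDO} also gave admissibility conditions in terms of the cyclic shifts of the rows. We show that these can be recovered from Theorem~\ref{thm:main}.

\begin{defn}
The \emph{loop} of a row vector $\eta$ is $\mathcal{L}_\eta=\{\eta\mathbf{P}^\nu:0\le\nu<p\}$.
\end{defn}

\begin{cor}\label{cor:loops}
Let $\Sigma$ be a cycle of rank $r$, and let $s$ be the number of nonzero columns of $\hat{\Sigma}$.

\noindent (a) The least number of binary rows that must be appended to $\Sigma$ to obtain an admissible cycle is $s-r$.

\noindent (b) The loops of the rows of $\Sigma$ together span a space of dimension $s$.
\end{cor}

\begin{proof}
Appending a row raises the rank by at most one and leaves every nonzero Fourier column nonzero. By Theorem~\ref{thm:main}, at least $s-r$ rows are needed.

Now, as long as the current matrix has a row $\eta$ with $\eta\mathbf{P}$ outside its row space, append $\eta\mathbf{P}$. Each step raises the rank by one. It creates no new nonzero Fourier column, since $\eta\mathbf{P}v^{(k)}=\lambda_k\eta v^{(k)}$. The process ends with a cycle $\Sigma'$ such that every row of $\Sigma'\mathbf{P}$ is a real combination of rows of $\Sigma'$. Thus $\Sigma'$ is admissible, and $\rank(\Sigma')=s$ by Theorem~\ref{thm:main}. So $s-r$ rows were appended, which proves (a). The row space of $\Sigma'$ is spanned by vectors from the loops of the rows of $\Sigma$, and it contains all these loops because it is $\mathbf{P}$-invariant. This proves (b).
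\end{proof}

\begin{rem}
(a) For $N=1$, part (b) is the classical formula for the rank of a circulant matrix, and part (a) corresponds to the delay count of \citet[Theorem~1]{Pan}. Appending time-shifted rows to restore solvability is also used by \citet[Section~3.2.2]{Tu}.

\noindent (b) Let $K(\eta)=\{k:\eta v^{(k)}\ne0\}$. The loop $\mathcal{L}_\eta$ lies in the space of complex row vectors $x$ with $K(x)\subseteq K(\eta)$. This space has dimension $|K(\eta)|$, so the loop spans it, by Corollary~\ref{cor:loops}(b) for the single row $\eta$. Intersections of loop spaces therefore correspond to intersections of the sets $K(\eta)$, and their dimensions are the same over $\mathbb{R}$ and $\mathbb{C}$.

Suppose now that $\eta_1,\dots,\eta_q$ are rows of $\Sigma$ and that every row lies in the span of their loops. Then $s=|K(\eta_1)\cup\dots\cup K(\eta_q)|$. By inclusion--exclusion, the criterion $r=s$ reads
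$$
\rank(\Sigma)=\sum_{\emptyset\ne S\subseteq\{1,\dots,q\}}(-1)^{|S|-1}\dim\bigcap_{i\in S}\spn\mathcal{L}_{\eta_i}.
$$
This is the condition for composite cycles in Theorem~4 of \citet{ZDO}. The case $q=1$ gives their Theorem~2 on simple cycles.
\end{rem}

\subsection{Multiple Cycles}

Let $\Sigma_1,\dots,\Sigma_m$ be cycles on the same $N$ neurons, possibly of different lengths, with shift matrices $\mathbf{P}_i$ and Fourier matrices $V_i$. List all columns of $\Sigma_1V_1,\dots,\Sigma_mV_m$ as vectors $a_k$, each with its root of unity $\lambda_k$ as in Section 2.2. The same root may now occur more than once. For each root $\lambda$ that occurs, let $A_\lambda$ be the matrix of those $a_k$ with $\lambda_k=\lambda$.

\begin{prop}\label{prop:multiple}
There is a real matrix $\mathbf{J}$ with $\mathbf{J}\Sigma_i=\Sigma_i\mathbf{P}_i$ for all $i$ if and only if
$$
\rank(\Sigma_1,\dots,\Sigma_m)=\sum_\lambda\rank(A_\lambda).
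$$
\end{prop}

\begin{proof}
The transition conditions again take the form $\mathbf{J}a_k=\lambda_ka_k$. Choose $B$ as in the proof of Theorem~\ref{thm:main}, and let $B_\lambda=\{j\in B:\lambda_j=\lambda\}$. Now (\ref{eq:error}) vanishes if and only if $c_j=0$ for all $j\notin B_{\lambda_k}$. Hence the system is solvable if and only if, for every $\lambda$, the columns indexed by $B_\lambda$ span the column space of $A_\lambda$, that is, $\rank(A_\lambda)=|B_\lambda|$. The claim follows because $\rank(A_\lambda)\ge|B_\lambda|$ always holds and $\sum_\lambda|B_\lambda|=\rank(\Sigma_1,\dots,\Sigma_m)$.
\end{proof}

\section{Discussion and Conclusion}

We have derived the admissibility criterion of \citet{ZDO} from the identity (\ref{eq:error}). The proof also explains why the rank appears in it. A cycle of rank $r$ can always be advanced correctly at $r$ frequencies whose Fourier columns are independent. Doing so fixes the action of the connectivity matrix on all the patterns, and every further frequency present in the cycle is then advanced incorrectly. By Corollary~\ref{cor:loops}, each such frequency costs exactly one additional neuron.

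These statements concern the linear transition conditions only. Whether a stored cycle is retrieved as a stable oscillation depends on the dynamics of the neurons, for which we refer to \citet{ZDO2} and \citet{Chossat}.

\begin{thebibliography}{99}

\bibitem[Axler(2015)]{Axler}
Axler, S. (2015). \emph{Linear Algebra Done Right} (3rd ed.). Springer.

\bibitem[Chossat and Krupa(2016)]{Chossat}
Chossat, P., \& Krupa, M. (2016). Heteroclinic cycles in Hopfield networks. \emph{Journal of Nonlinear Science}, 26, 315--344. arXiv:1411.3909.

\bibitem[Gencic et al.(1990)]{Gencic}
Gencic, T., Lappe, M., Dangelmayr, G., \& G\"uttinger, W. (1990). Storing cycles in analog neural networks. In \emph{Parallel Processing in Neural Systems and Computers}. North-Holland.

\bibitem[Guyon et al.(1988)]{Guyon}
Guyon, I., Personnaz, L., Nadal, J.-P., \& Dreyfus, G. (1988). Storage and retrieval of complex sequences in neural networks. \emph{Physical Review A}, 38, 6365--6372.

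\bibitem[Hopfield(1982)]{Hopfield82}
Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. \emph{Proceedings of the National Academy of Sciences USA}, 79, 2554--2558.

\bibitem[Hopfield(1984)]{Hopfield84}
Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. \emph{Proceedings of the National Academy of Sciences USA}, 81, 3088--3092.

\bibitem[Pan and Duraisamy(2020)]{Pan}
Pan, S., \& Duraisamy, K. (2020). On the structure of time-delay embedding in linear models of non-linear dynamical systems. \emph{Chaos}, 30, 073135. arXiv:1902.05198.

\bibitem[Personnaz et al.(1986)]{Personnaz}
Personnaz, L., Guyon, I., \& Dreyfus, G. (1986). Collective computational properties of neural networks: New learning mechanisms. \emph{Physical Review A}, 34, 4217--4228.

\bibitem[Radkova and Bojilov(2008)]{Radkova}
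Radkova, D., \& Bojilov, A. (2008). Cyclic codes as invariant subspaces. \emph{Annual of Sofia University St.\ Kliment Ohridski, Faculty of Mathematics and Informatics}, 98, 171--179.

\bibitem[Tu et al.(2014)]{Tu}
Tu, J. H., Rowley, C. W., Luchtenburg, D. M., Brunton, S. L., \& Kutz, J. N. (2014). On dynamic mode decomposition: Theory and applications. \emph{Journal of Computational Dynamics}, 1, 391--421. arXiv:1312.0041.

\bibitem[Zhang(2014)]{Zhang}
Zhang, C. (2014). \emph{Storing Cycles in Hopfield-type Neural Networks}. Ph.D. dissertation, Colorado State University.

\bibitem[Zhang et al.(2013a)]{ZDO}
Zhang, C., Dangelmayr, G., \& Oprea, I. (2013a). Storing cycles in Hopfield-type networks with pseudoinverse learning rule: Admissibility and network topology. \emph{Neural Networks}, 46, 283--298. arXiv:1211.4520.

\bibitem[Zhang et al.(2013b)]{ZDO2}
Zhang, C., Dangelmayr, G., \& Oprea, I. (2013b). Storing cycles in Hopfield-type networks with pseudoinverse learning rule: Retrievability and bifurcation analysis. arXiv:1308.5201.

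\end{thebibliography}

\end{document}
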